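# Matching the Narrowest Prediction Box without Finding It: Multivariate Online Conformal Prediction under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private conformal methods calibrate one threshold of a fixed score. We study how to learn the shape of a prediction set under $\epsilon$-local differential privacy (LDP). The sets are boxes, defined by $d$ thresholds on bounded scores, and each user is queried at most once.

We give an online algorithm that collects at most one bit per user. On every stream of length $T$, its miscoverage is within $O(1/(\epsilon\sqrt T))$ of the target $\alpha$ at any fixed confidence level, for $\epsilon\le1$ and every $d$. On i.i.d. data, its expected average width exceeds that of the narrowest valid box by $\tilde O(d/(\alpha\epsilon\sqrt T))$. For $d\ge2$, $\alpha\le1/4$ and $\epsilon\le1$, this rate and its extension to drifting distributions are minimax optimal up to logarithms.

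The online formulation is essential. Returning a single box that is valid and narrowest up to $\alpha/(4d)$ requires $d^{\Omega(\log d)}$ users under any sequential LDP protocol. Matching the optimal width on average requires $2^{\Omega(\sqrt{\alpha d})}$ users if all inquiries are made in one round. No fixed number of rounds allows a sample size polynomial in the dimension and the inverse accuracy.

## 1 Introduction

Forecasts made on personal devices are rarely a single number. A wearable predicts several vital signs, and a smart meter predicts demand many hours ahead. Conformal prediction (CP) turns such forecasts into sets with a prescribed coverage [Vovk et al., 2005], and online CP maintains long-run coverage on arbitrary streams [Gibbs and Candès, 2021]. When outcomes are sensitive and the server is not trusted, calibration must respect local differential privacy (LDP).

Zhang et al. [2025] introduced an online LDP method in which each user gives one randomized yes/no answer, with an asymptotic coverage guarantee. Penso et al. [2025] gave finite-sample guarantees in the batch setting, and Aamand et al. [2025] determined the sample complexity of one locally private quantile. All of these calibrate a single threshold, so the shape of the set is fixed in advance. With $d$ outputs, a poorly chosen shape can be wider than necessary by a factor of order $d$. Zhang et al. close with three open directions: non-asymptotic bounds, scores learned by constrained risk minimization as in Bai et al. [2022], and multivariate responses.

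The basic problem combining all three is to find the narrowest box, or simultaneous band, with coverage $1-\alpha$. It is NP-hard even without privacy [Korpela et al., 2014]. Tatti [2021] showed that its penalized form is submodular and solvable by minimum cuts. Gollapudi et al. [2026] used this structure for bicriteria approximations in CP, and Bach [2025] built convex losses for set prediction from submodular size measures. Srinivas [2025] studied the length of online conformal intervals in one dimension. These methods use raw data. We know of no earlier size-optimality guarantee for multivariate prediction sets under LDP.

This paper determines the cost of learning a box under LDP. Our contributions are as follows.

- **An algorithm.** At most one private bit per user gives a dimension-free, finite-sample coverage bound on arbitrary streams. Its expected size competes with every slowly varying sequence of boxes that is valid at each step. Scores lie on a finite grid, and size may be any bounded monotone submodular function (Theorems 3.3 and 3.4).
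- **The minimax rate.** Take independent scores in $[0,1]^d$ and a benchmark of path length $V$. For $d\ge2$, $\alpha\le1/4$ and $\epsilon\le1$, the optimal excess width is $\min\{1,\frac{d}{\alpha\epsilon}\sqrt{(1+V)/T}\}$, up to a factor $O(\log^{3/2}T)$ (Theorem 3.5).
- **Matching is easier than finding.** At accuracy $\alpha/(4d)$, polynomially many users suffice to match the optimal width on average, but outputting one near-optimal box takes $d^{\Omega(\log d)}$. The same lower bound applies to matching the optimal volume on average (Theorem 3.6).
- **Interaction is necessary.** One round requires exponentially many users for constant accuracy. Any fixed number of rounds requires superpolynomially many for some inverse-polynomial accuracy (Theorem 3.7).

The algorithm combines the Lovász extension on product lattices [Lovász, 1983, Bach, 2019], its online use [Hazan and Kale, 2012], primal–dual updates [Yu et al., 2017], and private dyadic range queries [Cormode et al., 2019]. The lower bounds adapt the private Assouad method [Duchi et al., 2018] and sparse parities [Kasiviswanathan et al., 2011, Feldman, 2012]. They also use dual polynomials for OR [Špalek, 2008, Bun and Thaler, 2015] and the pattern matrix idea [Sherstov, 2011]. Joseph et al. [2019] and Dagan and Feldman [2020] proved interaction lower bounds for other LDP problems, the latter also by moment matching.

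## 2 Preliminaries

### 2.1 Differential privacy

**Definition 2.1.** A randomizer $M$ is $\epsilon$-LDP if $\Pr[M(s)\in E]\le e^\epsilon\Pr[M(s')\in E]$ for all inputs $s,s'$ and all events $E$.

A *protocol* queries each user at most once, through an $\epsilon$-LDP randomizer chosen using public randomness and earlier messages. It has *$J$ rounds* if the users form $J$ batches and each randomizer depends on messages from earlier batches only. Our lower bounds allow messages of any length.

Write $MP$ for the law of $M(S)$ when $S\sim P$. Put $\kappa=e^\epsilon(e^\epsilon-1)^2$, so that $\kappa\le9\epsilon^2$ for $\epsilon\le1$. We use the following standard bound, proved in Appendix A.1.

**Lemma 2.2.** *Let $(P,P')$ be a random pair of distributions on a finite set. Suppose that $\mathbb E(\int f\,dP-\int f\,dP')^2\le\zeta$ for every fixed $f$ with $|f|\le1$. Then $\mathbb E\,\mathrm{KL}(MP\|MP')\le\kappa\zeta$ for every fixed $\epsilon$-LDP randomizer $M$.*

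### 2.2 Problem formulation

Let $B=2^L$ with $L\ge1$, and let $\mathcal G=\{0,\dots,B-1\}^d$. At time $t$, black-box scores $s_{t,1},\dots,s_{t,d}$ take values in $\{0,\dots,B-1\}$. A *box* $q\in\mathcal G$ defines the prediction set
$$\hat C_t=\{y: s_{t,j}(X_t,y)\le q_j\text{ for all }j\}.$$
The user forms this set on their own device. Let $S_t=(s_{t,j}(X_t,Y_t))_{j\le d}$, and let $e_t(q)=\mathbb I\{S_t\not\le q\}$ indicate a miss.

The size of the set is $w_t(q)\in[0,1]$, which may depend on private data. We assume that $w_t(0)=0$ and that $w_t$ is nondecreasing and *submodular*:
$$w_t(q\vee q')+w_t(q\wedge q')\le w_t(q)+w_t(q').$$
After normalization, this includes total width, maximum width and log-volume with side lengths bounded away from zero. The empty set is also allowed, with size $0$ and $e_t=1$.

The stream is arbitrary. The pair $(S_t,w_t)$ may depend on the whole history $\mathcal F_{t-1}$, but not on the coins tossed at time $t$.

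A *benchmark* is a fixed sequence of distributions $\nu_1,\dots,\nu_T$ on boxes, with coordinate marginals $\nu_{t,j}$. Write $w_t(\nu_t)$ and $e_t(\nu_t)$ for averages over $q\sim\nu_t$. The conditional miscoverage and the path length of the benchmark are
$$m_t=\mathbb E[e_t(\nu_t)\mid\mathcal F_{t-1}],\qquad V=\frac1d\sum_{j=1}^d\sum_{t=2}^T\mathrm{TV}(\nu_{t,j},\nu_{t-1,j}).$$
For i.i.d. data, the smallest valid box is a benchmark with $m_t\le\alpha$ and $V=0$.

## 3 Algorithm and main results

The algorithm keeps a distribution $p_j$ over thresholds for each coordinate $j$. It draws all $d$ thresholds with the same uniform variable $U\in(0,1)$:
$$Q_j=\min\{b:p_j(\{0,\dots,b\})\ge U\}.\tag{1}$$

The possible boxes then lie on one chain. Sort the pairs $(j,z)$, $1\le z\le B-1$, by increasing $p_j(\{0,\dots,z-1\})$, breaking ties by $z$ and then by $j$. Start from the box $0$, and at step $(j,z)$ raise coordinate $j$ from $z-1$ to $z$. For $f:\mathcal G\to\mathbb R$, let $D(j,z)$ be the increment of $f$ at that step, and set
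$$\ell_j(b)=-\sum_{z>b}D(j,z).\tag{2}$$

The next lemma is the greedy inequality behind the Lovász extension. It reduces the choice of a box to $d$ one-dimensional problems, with no approximation loss.

**Lemma 3.1.** *If $f$ is submodular, then for every $q\in\mathcal G$,*
$$\mathbb E_U f(Q)-f(q)\le\sum_{j=1}^d\big(\langle p_j,\ell_j\rangle-\ell_j(q_j)\big).$$

Each coordinate runs a standard tracking learner [Herbster and Warmuth, 1998, Cesa-Bianchi et al., 2012].

**Lemma 3.2.** *Given $T\ge2$ and $G>0$, there is a deterministic online learner with the following guarantee. For all losses $\ell_t\in[-G,G]^B$ and all distributions $\nu_t$ on $B$ points, with $v=\sum_{t\ge2}\mathrm{TV}(\nu_t,\nu_{t-1})$,*
$$\sum_{t=1}^T\langle p_t-\nu_t,\ell_t\rangle\le5G\sqrt{(1+v)T\ln(BT)}.$$

Both lemmas are proved in Appendix A.1. We apply them to $f_t=w_t+\lambda_te_t$, where $\lambda_t$ is a running price for a miss. Below, $b_l$ is the $l$-th most significant of the $L$ binary digits of $b$, and $b_{1:l}$ is the prefix of length $l$.

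> **Algorithm 1: Randomized response $\mathrm{RR}(a)$.**
> Input: $a\in[-1,1]$ and a response rate $r\in(0,1)$.
> Return $Z=1$ with probability $(1+ra)/2$, and $Z=-1$ otherwise.

> **Algorithm 2: Private online learning of prediction boxes.**
> Input: $T\ge2$, $\alpha\in(0,1)$, $r\in(0,1)$. Set $\lambda_1=0$, $\gamma=r/(\alpha\sqrt T)$ and $G=4L/(\alpha r)$. Start $d$ copies of the learner of Lemma 3.2. For $t=1,\dots,T$:
>
> 1. Set $\hat\ell_{t,j}=0$ for all $j$.
> 2. If $\lambda_t<0$, output $Q_t=\emptyset$ and set $g_t=1-\alpha$.
> 3. If $\lambda_t>1/\alpha$, output $Q_t=(B-1,\dots,B-1)$ and set $g_t=-\alpha$.
> 4. Otherwise call $t$ *active*. Output $Q_t$ drawn by (1) from the learners' distributions $p_{t,j}$. Toss a fair coin to choose one of two inquiries.
>    - *Coverage inquiry.* The user sends $Z_t=\mathrm{RR}(2e_t(Q_t)-1)$. Set $g_t=Z_t/r+\frac12-\alpha$.
>    - *Shape inquiry.* Draw $l$ uniformly from $\{1,\dots,L\}$, and independent uniform signs $\sigma(j,u)$ for $j\le d$, $u\in\{0,1\}^l$. The user computes the increments $D_t$ of $f_t=w_t+\lambda_te_t$ and sends
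>    $$Z_t=\mathrm{RR}\Big(\frac\alpha2\sum_{j,z}D_t(j,z)\,\sigma(j,z_{1:l})\Big).$$
>    Set $g_t=\frac12-\alpha$ and $\hat\ell_{t,j}(b)=-G\,Z_t\,\mathbb I\{b_l=0\}\,\sigma\big(j,(b_{1:l-1},1)\big)$.
> 5. Set $\lambda_{t+1}=\lambda_t+\gamma g_t$, and give the loss $\hat\ell_{t,j}$ to learner $j$.

The functions $w_t$ and $e_t$ are monotone along the chain, so $\sum_{j,z}|D_t(j,z)|\le1+\lambda_t\le2/\alpha$. The argument of RR therefore lies in $[-1,1]$.

**Theorem 3.3 (Privacy and coverage).** *Algorithm 2 is $\epsilon$-LDP with $\epsilon=\ln\frac{1+r}{1-r}$. On every stream, with probability at least $1-\delta$,*
$$\max_{n\le T}\frac1T\Big|\sum_{t=1}^n\big(e_t(Q_t)-\alpha\big)\Big|\le\frac{3+\sqrt{2\ln(2/\delta)}}{r\sqrt T}.$$
*Moreover, $\big|\frac1T\sum_t\mathbb E\,e_t(Q_t)-\alpha\big|\le3/(r\sqrt T)$.*

*Proof.* The price $\lambda_t$ stays bounded while it accumulates unbiased estimates of the coverage error. See Appendix A.2. ∎

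**Theorem 3.4 (Size).** *On every stream and for every benchmark, Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\big[w_t(Q_t)-w_t(\nu_t)\big]\le\frac{22\,dL}{\alpha r}\sqrt{\frac{(1+V)\ln(BT)}{T}}+\frac1{\alpha T}\sum_{t=1}^T\mathbb E(m_t-\alpha)_+ .$$

*Proof.* The single bit of a shape inquiry gives unbiased estimates of all $dB$ losses in (2). See Appendix A.3. ∎

The algorithm does not need to know $V$. The last term vanishes when the benchmark is valid at every step.

In the rest of this section, scores and boxes lie in $[0,1]^d$, and size is the width $\mathrm{wid}(q)=\frac1d\sum_jq_j$. Call an online protocol *valid* if its expected average miscoverage is at most $\alpha$ whenever the scores are independent. Define
$$\mathcal R(T,V)=\inf\ \sup\ \frac1T\sum_{t=1}^T\big(\mathbb E\,\mathrm{wid}(Q_t)-\mathrm{wid}(\nu_t)\big).$$
The infimum is over valid $\epsilon$-LDP protocols. The supremum is over independent score sequences and over benchmarks with all $m_t\le\alpha$ and path length at most $V$.

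**Theorem 3.5 (Minimax rate).** *There are universal constants $c,C>0$ such that, for $d,T\ge2$, $\alpha\le1/4$, $\epsilon\le1$ and $V\ge0$,*
$$c\,\rho\le\mathcal R(T,V)\le C\rho\,\ln^{3/2}T,\qquad\text{where }\rho=\min\Big\{1,\frac d{\alpha\epsilon}\sqrt{\frac{1+V}T}\Big\}.$$
*For $V=0$, the lower bound holds already for i.i.d. binary scores.*

*Proof.* The upper bound follows from Theorems 3.3 and 3.4, and the lower bound from Assouad's method. See Appendix A.4. ∎

We next ask which features of the online formulation are needed. A *batch* protocol queries $N$ users with i.i.d. scores from $P$ and outputs a box $Q$. Put $\mathrm{mis}_P(q)=P(S\not\le q)$ and $\mathrm{vol}(q)=\prod_jq_j$. Let $\mathrm{wid}^*(P)$ and $\mathrm{vol}^*(P)$ be the least width and volume among boxes with $\mathrm{mis}_P(q)\le\alpha$. The protocol is *valid* if $\mathbb E\,\mathrm{mis}_P(Q)\le\alpha$ for all $P$.

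Run the protocol of Theorem 3.5 and output the box from a uniformly random time. This is a valid batch protocol, and it achieves
$$\mathbb E\,\mathrm{wid}(Q)\le\mathrm{wid}^*(P)+\Delta\quad\text{with}\quad N=\tilde O\big(d^2/(\alpha\epsilon\Delta)^2\big).\tag{3}$$
Here both coverage and width are averaged over $Q$. The next theorem shows that this averaging cannot be removed, and that width cannot be replaced by volume.

**Theorem 3.6 (Single boxes and volume).** *Let $d\ge4$, $\alpha\le1/4$, $k=\lceil\log_2d\rceil$ and $\Delta=\alpha/(4d)$. Suppose that an $\epsilon$-LDP batch protocol, with any number of rounds, has one of the following properties.*

*(a) For every $P$, with probability at least $2/3$, both $\mathrm{mis}_P(Q)\le\alpha+\Delta$ and $\mathrm{wid}(Q)\le\mathrm{wid}^*(P)+\Delta$.*

*(b) For some $A\ge2$ and every $P$ on $[1/(8Ad),1]^d$, both $\mathbb E\,\mathrm{mis}_P(Q)\le\alpha+\Delta$ and $\mathbb E\,\mathrm{vol}(Q)\le A\,\mathrm{vol}^*(P)$.*

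*Then $N\ge\frac1{8\kappa}\big(\frac d{4k}\big)^k$, which is $d^{(1-o(1))\log_2d}$ for fixed $\epsilon$.*

*Proof.* Either property allows the server to detect a hidden parity of $k$ coordinates. See Appendix A.5. ∎

This hardness is statistical and is caused by privacy. These boxes have VC dimension $d$. Without privacy, constrained empirical risk minimization therefore achieves (a) with $O(d/\Delta^2)$ samples and (b) with $O(d\ln(Ad/\Delta)/\Delta^2)$ samples.

**Theorem 3.7 (Interaction).** *Let $\alpha\le1/4$, and consider a valid $\epsilon$-LDP batch protocol.*

*(a) Let $d=(\lceil4/\alpha\rceil+1)k^2b$ for integers $k\ge1$ and $b\ge2$. If the protocol has one round and $N\le2^k/(8\kappa)$, then for some $P$,*
$$\mathrm{wid}^*(P)\le2/b\qquad\text{but}\qquad\mathbb E\,\mathrm{wid}(Q)\ge1/2.$$

*(b) Let $d=Jn$ for integers $J\ge2$ and $n\ge\max\{J,4\}$, and let $k=\lceil\log_2n\rceil$. If the protocol has $J-1$ rounds and $N\le\binom nk/(8\kappa)$, then for some $P$,*
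$$\mathbb E\,\mathrm{wid}(Q)\ge\mathrm{wid}^*(P)+\tfrac\alpha2(8n^2)^{-J}.$$

*Proof.* Part (a) uses two distributions with matching low-order moments. Part (b) uses $J$ hidden sets, each of which can be found only after the previous one. See Appendix A.6. ∎

Fix $\alpha$ and $\epsilon$. With $b=8$, part (a) shows that excess width below $1/4$ takes $2^{\Omega(\sqrt{\alpha d})}$ users in one round, against $\tilde O(d^2)$ in (3). With $k=\lceil\log_2^2b\rceil$, it shows that polynomially many users in one round lose a factor $d/\mathrm{polylog}(d)$ in width.

## 4 Extension to classification tasks

Suppose there are $d$ classes, with a score $s_t(X_t,j)\in\{1,\dots,B-1\}$ for class $j$. Give each class its own threshold, so that
$$\hat\Gamma_t=\{j:s_t(X_t,j)\le q_j\}.$$
Let $S_t$ equal $s_t(X_t,Y_t)$ in coordinate $Y_t$ and zero elsewhere. Then $e_t(q)=\mathbb I\{Y_t\notin\hat\Gamma_t\}$.

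The normalized cardinality $w_t(q)=|\hat\Gamma_t|/d$ is a sum of nondecreasing functions of single coordinates, so it is submodular. Theorems 3.3 and 3.4 therefore apply. Algorithm 2 competes in expected set size with the best valid class-specific thresholds, although the server sees no features, labels or set sizes.

## 5 Conclusion and Limitations

Under LDP, one binary inquiry per user suffices to match the width of the narrowest valid box at the minimax rate, up to logarithms. A polynomial sample size depends on two features of online CP: guarantees that average over the deployed sets, and repeated interaction.

The results have several limitations.

- The size bound holds in expectation. The deployed set is random and is sometimes empty or full.
- The server stores $O(dB\log T)$ numbers and sends $O(dB)$ to each user, so memory is not constant.
- The score functions are taken as given. Training them on the same users needs its own privacy budget.
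- Theorems 3.6 and 3.7(b) give quasi-polynomial bounds at inverse-polynomial accuracy. They do not settle constant accuracy.
- We do not treat ellipsoids or protocols that query a user repeatedly, and we report no experiments.

# Appendix

## A Proofs

### A.1 Proofs of the lemmas

**Proof of Lemma 2.2.** Fix an input $s_0$, and let $\mu$ be the law of $M(s_0)$. Each $M(s)$ has a density $\phi(z|s)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\mu$. Bounding KL by the $\chi^2$ divergence gives
$$\mathrm{KL}(MP\|MP')\le e^\epsilon\int\Big(\int(\phi(z|s)-1)\,d(P-P')(s)\Big)^2d\mu(z).$$
Since $|\phi-1|\le e^\epsilon-1$, taking expectations proves the claim. ∎

We use the lemma in the following way. By the chain rule, the KL divergence between the transcripts of two experiments is the sum of the users' conditional divergences, averaged under the first experiment. Suppose that at most $N$ users contribute, each at most $\kappa\zeta$ on average. Pinsker's and Jensen's inequalities then bound the distance between the transcript laws:
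$$\mathbb E\,\mathrm{TV}\le\sqrt{N\kappa\zeta/2}.\tag{4}$$

**Proof of Lemma 3.1.** By (1), $Q_j\ge z$ exactly when $p_j(\{0,\dots,z-1\})<U$. These pairs $(j,z)$ form an initial segment of the sorted list. Hence $Q$ lies on the chain, and
$$f(Q)=f(0)+\sum_j\sum_{z\le Q_j}D(j,z).$$

Fix $q$, and let $x,x'$ be the chain points before and after step $(j,z)$. If $z>q_j$, then $x'\wedge q=x\wedge q$. If $z\le q_j$, the points $x$ and $x'\wedge q$ have join $x'$ and meet $x\wedge q$. In that case submodularity gives $f(x'\wedge q)-f(x\wedge q)\ge D(j,z)$. Summing along the chain,
$$f(q)\ge f(0)+\sum_j\sum_{z\le q_j}D(j,z).$$
Now subtract and take expectations. The coordinate $Q_j$ has law $p_j$, and $\sum_{z\le b}D(j,z)-\ell_j(b)$ does not depend on $b$. ∎

**Proof of Lemma 3.2.** Rescale so that $G=1$, and put $H=\ln(BT)\ge\ln4$. For a step size $\eta$, start from the uniform distribution and update by
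$$\tilde p_{t+1}\propto p_te^{-\eta\ell_t},\qquad p_{t+1}=(1-1/T)\tilde p_{t+1}+1/(BT).$$
Hoeffding's lemma gives
$$\eta\langle p_t-\nu_t,\ell_t\rangle\le\langle\nu_t,\ln\tilde p_{t+1}-\ln p_t\rangle+\frac{\eta^2}2\le\langle\nu_t,\ln p_{t+1}-\ln p_t\rangle-\ln\Big(1-\frac1T\Big)+\frac{\eta^2}2.$$
All entries of $\ln p_t$ lie in $[-H,0]$. Summation by parts therefore bounds the sum of the last inner products by $(1+v)H$. Also $-T\ln(1-1/T)\le\ln4\le H$. The regret is thus at most $(2+v)H/\eta+\eta T/2$.

Run this rule with $\eta=2^i\sqrt{H/T}$ for $i=1,\dots,K$, where $K=\lceil\log_2\sqrt T\rceil+1$. Since $v\le T-1$, one step size lies in $[\eta^*,2\eta^*]$, where $\eta^*=\sqrt{2(2+v)H/T}$. That copy has regret at most $3\sqrt{(1+v)TH}$. Mixing the $K$ copies by exponential weights adds at most $\sqrt{2T\ln K}\le\sqrt{2TH}$. ∎

### A.2 Proof of Theorem 3.3

Each user sends at most one message. Whatever the data, each of its two values has probability between $(1-r)/2$ and $(1+r)/2$. Everything else the server computes is post-processing, which proves privacy.

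Condition on the past, the current data and $Q_t$. At an active time,
$$\mathbb E g_t=\tfrac12(2e_t(Q_t)-1)+\tfrac12-\alpha=e_t(Q_t)-\alpha,$$
and $g_t$ lies in an interval of length $2/r$. At other times $g_t=e_t(Q_t)-\alpha$ exactly. In all cases $|g_t|\le2/r$.

The price rises when it is negative and falls when it exceeds $1/\alpha$. By induction, $-2\gamma/r\le\lambda_t\le1/\alpha+2\gamma/r$. Hence, for every $n\le T$,
$$\Big|\sum_{t\le n}g_t\Big|=\frac{|\lambda_{n+1}|}\gamma\le\frac{\sqrt T+2}r\le\frac{3\sqrt T}r .$$
Taking expectations proves the last claim of the theorem.

The partial sums of $g_t-(e_t(Q_t)-\alpha)$ form a martingale. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\delta$ they are all at most $\sqrt{2T\ln(2/\delta)}/r$ in absolute value. Adding the two bounds completes the proof. ∎

### A.3 Proof of Theorem 3.4

**Step 1: Submodularity.** If both $q$ and $q'$ cover $S_t$, so do their meet and join. If one of them covers $S_t$, so does their join. Thus $e_t$ is submodular, and so is $f_t$ at active times.

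**Step 2: Unbiased losses.** We have $z>b$ exactly when some $l$ satisfies $b_l=0$ and $z_{1:l}=(b_{1:l-1},1)$, and such an $l$ is unique. Condition on the past and the data at an active time. The signs $\sigma$ are orthonormal, so
$$\mathbb E\,\hat\ell_{t,j}(b)=-\frac12\cdot G\cdot\frac1L\cdot\frac{r\alpha}2\sum_{z>b}D_t(j,z)=-\sum_{z>b}D_t(j,z).$$
This is the loss (2) for the function $f_t$.

**Step 3: One time step.** We claim that
$$\mathbb E\big[w_t(Q_t)+\lambda_t(e_t(Q_t)-\alpha)\big]\le\mathbb E\Big[w_t(\nu_t)+\frac{(m_t-\alpha)_+}\alpha+\sum_j\langle p_{t,j}-\nu_{t,j},\hat\ell_{t,j}\rangle\Big].\tag{5}$$
Condition on $\mathcal F_{t-1}$, which determines $\lambda_t$ and the $p_{t,j}$.

At an active time, apply Lemma 3.1 to $f_t$ and average over $q\sim\nu_t$. Then use Step 2 and the bound $\lambda_t(m_t-\alpha)\le(m_t-\alpha)_+/\alpha$.

If $\lambda_t<0$, the left integrand equals $\lambda_t(1-\alpha)<0$. If $\lambda_t>1/\alpha$, it is at most $1-\lambda_t\alpha<0$. In both cases the right integrand is nonnegative, because $\hat\ell_{t,j}=0$. This proves (5).

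**Step 4: Summation.** Since $\lambda_{t+1}^2=\lambda_t^2+2\gamma\lambda_tg_t+\gamma^2g_t^2$ and $\lambda_1=0$,
$$\sum_t\mathbb E\,\lambda_t(e_t(Q_t)-\alpha)=\mathbb E\sum_t\lambda_tg_t\ge-\frac\gamma2\cdot\frac{4T}{r^2}=-\frac{2\sqrt T}{\alpha r}.$$
Apply Lemma 3.2 pathwise to each coordinate, and use concavity of the square root:
$$\sum_t\sum_j\langle p_{t,j}-\nu_{t,j},\hat\ell_{t,j}\rangle\le\frac{20\,dL}{\alpha r}\sqrt{(1+V)T\ln(BT)}.$$
Summing (5) over $t$ and dividing by $T$ proves the theorem. ∎

### A.4 Proof of Theorem 3.5

**Step 1: Upper bound.** Take $r=\tanh(\epsilon/2)\ge0.46\,\epsilon$. If $T<36/(\alpha r)^2$, then $\rho$ is bounded below by a constant and the full box suffices.

Otherwise, let $B$ be the least power of two with $B-1\ge\sqrt T$. Round scores up to multiples of $1/(B-1)$, and run Algorithm 2 at level $\alpha'=\alpha-3/(r\sqrt T)\ge\alpha/2$. This protocol is valid by Theorem 3.3.

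Rounding the benchmark up adds at most $1/\sqrt T$ to its width, and increases neither its miscoverage nor its path length. The last term in Theorem 3.4 is at most $(\alpha-\alpha')/\alpha'\le6/(\alpha r\sqrt T)$. Since $L=O(\ln T)$ and the excess width never exceeds $1$, the upper bound follows.

**Step 2: Hard distributions.** Let $n=\lfloor d/2\rfloor$, and label $2n$ of the coordinates $(i,\pm1)$. Any remaining coordinate has score zero. Fix $\theta\in(0,1]$. For $\omega\in\{\pm1\}^n$, define $P_\omega$ as follows. For each $i$, it gives mass $(1+2\theta)\alpha/n$ to the unit vector at $(i,\omega_i)$ and mass $\alpha/n$ to the unit vector at $(i,-\omega_i)$. These masses total at most $4\alpha\le1$, and the rest is placed at $0$.

Let $q^\omega$ equal $1$ on the coordinates $(i,\omega_i)$ and $0$ elsewhere. Its miscoverage is exactly $\alpha$.

Put $\lambda=n/(d\alpha(1+\theta))$, and consider $\mathrm{wid}+\lambda\,\mathrm{mis}_{P_\omega}$. A labeled coordinate with threshold $1$ contributes $1/d$. With a smaller threshold, it contributes at least $\frac{1+2\theta}{d(1+\theta)}$ if it is $(i,\omega_i)$, and at least $\frac1{d(1+\theta)}$ otherwise. Define $\hat\omega_i(q)=1$ if $q_{(i,1)}=1$, and $\hat\omega_i(q)=-1$ otherwise. Then every box satisfies
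$$\mathrm{wid}(q)-\mathrm{wid}(q^\omega)+\lambda\big(\mathrm{mis}_{P_\omega}(q)-\alpha\big)\ge\frac\theta{2d}\,\#\{i:\hat\omega_i(q)\ne\omega_i\}.\tag{6}$$
In all lower bounds we may replace the empty set by the box $0$, which has the same size and no larger miscoverage.

**Step 3: Testing.** Split time into $K=\min\{T,\lfloor V\rfloor+1\}$ segments of length at most $N=\lceil T/K\rceil$. In each segment, draw scores from $P_\omega$ with an independent uniform $\omega$. The boxes $q^\omega$ form a benchmark of path length at most $K-1\le V$.

Flipping one sign in one segment affects at most $N$ users. For $|f|\le1$, it changes $\int f\,dP_\omega$ by at most $4\theta\alpha/n$. Choose $\theta=\min\{1,n/(17\alpha\epsilon\sqrt N)\}$. By (4) and $\kappa\le9\epsilon^2$, the two transcript laws are within total variation $1/2$. So each $\hat\omega_i(Q_t)$ is wrong with probability at least $1/4$.

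Average (6) over time and over the signs. By validity, the term with $\lambda$ has nonpositive mean. The average excess width is therefore at least $\theta n/(8d)\ge\theta/24$.

If $K=T$, then $N=1$ and $\theta\ge4/17$. Otherwise $N\le4T/(1+V)$. In both cases $\theta$ is at least a constant multiple of $\rho$. ∎

### A.5 Proof of Theorem 3.6

**Step 1: A hidden parity.** Fix $h\in[0,1)$, and put $\beta=\alpha/(1-2^{1-k})\in[\alpha,2\alpha]$. With probability $1-\beta$, let $S=(h,\dots,h)$. Otherwise draw $y\in\{0,1\}^d$, and set $S_j=1$ if $y_j=1$ and $S_j=h$ if $y_j=0$.

Under $P_0$, the vector $y$ is uniform. For a set $W$ of $k$ coordinates, under $P_W$ it has density $1+\chi_W(y)$ with respect to the uniform law, where $\chi_W(y)=(-1)^{\sum_{j\in W}y_j}$.

Let $W$ be uniformly random. Then $\int f\,d(P_W-P_0)$ is $\beta$ times a Fourier coefficient of $y\mapsto f(S(y))$. By Parseval's identity, the hypothesis of Lemma 2.2 holds with $\zeta=1/\binom dk$. Under $P_0$ the protocol's randomizers are independent of $W$. So (4) bounds the average total variation $\tau$ between the two transcript laws:
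$$\tau^2\le\frac{N\kappa}{2\binom dk}.\tag{7}$$

**Step 2: Thin boxes.** Let $q^W$ equal $h$ on $W$ and $1$ elsewhere. Under $P_W$ its miscoverage is $\beta(1-2^{1-k})=\alpha$.

Call a box *thin* if at least $k$ of its coordinates are below $1$, or if some coordinate is below $h$. Under $P_0$, every thin box has miscoverage at least $\beta(1-2^{-k})=\alpha+\beta2^{-k}$. Since $2^k<2d$, we have $\Delta\le\beta2^{-k-1}$.

**Step 3: Property (a).** Take $h=0$. Under $P_W$, a successful output has width at most $1-k/d+\Delta<1-(k-1)/d$, so it is thin. Under $P_0$, a successful output is not thin. Hence $\tau\ge1/3$.

**Step 4: Property (b).** Take $h=1/(8Ad)$. We have $\mathrm{vol}^*(P_W)\le h^k$, while a box that is not thin has volume at least $h^{k-1}$. By Markov's inequality, under $P_W$ the output is thin with probability at least $1-Ah$. The coverage requirement under $P_0$ now gives
$$\alpha+\Delta\ge(1-Ah-\tau)(\alpha+\beta2^{-k})\ge\alpha+\beta2^{-k}-\beta(Ah+\tau).$$
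Hence $\tau\ge2^{-k-1}-Ah\ge2^{-k-2}$.

In both cases (7) yields $N\ge4^{-k}\binom dk/(8\kappa)\ge(d/(4k))^k/(8\kappa)$. ∎

### A.6 Proof of Theorem 3.7

#### Part (a)

Put $c=\lceil4/\alpha\rceil+1$ and $m=ck^2$. Divide the $d$ coordinates into $m$ blocks of size $b$.

**Step 1: Matching moments.** On the $k+2$ nodes $\mathcal X=\{0,1\}\cup\{ci^2:1\le i\le k\}$, define the divided-difference weights
$$\psi(x)=\prod_{x'\in\mathcal X\setminus\{x\}}(x-x')^{-1}.$$
They alternate in sign and annihilate every polynomial of degree at most $k$. For $1\le i\le k$, we have $\prod_{j\le k,\,j\ne i}|i^2-j^2|=(k-i)!\,(k+i)!/(2i^2)$. Therefore
$$\frac{|\psi(ci^2)|}{|\psi(0)|}=\frac{2\,(k!)^2}{(ci^2-1)(k-i)!\,(k+i)!}\le\frac2{(c-1)i^2}.$$
These ratios sum to at most $4/(c-1)\le\alpha$.

Let $\mu_1$ be the probability distribution proportional to $|\psi|$ on the nodes where $\psi$ has the sign of $\psi(0)$. Define $\mu_0$ likewise on the other nodes, which include $1$. The two normalizing constants agree, because $\sum\psi=0$. So $\mu_0$ and $\mu_1$ share their first $k$ moments, while $\mu_1(0)\ge1-\alpha$ and $\mu_0(0)=0$.

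**Step 2: Score distributions.** For each block $l$, draw a hidden pair $u_l$ of independent uniform positions in $\{1,\dots,b\}$. For $i\in\{0,1\}$, define $P^i_u$ as follows. Draw $x\sim\mu_i$ and a uniformly random set $E$ of $x$ blocks. For $l\in E$, draw $a_l$ uniformly from $\{1,\dots,b\}$. For $l\notin E$, let $a_l$ be a uniformly chosen entry of $u_l$. The score vector is $1$ at position $a_l$ of each block $l$, and $0$ elsewhere.

Under $P_u^1$, the box that is $1$ exactly on the hidden pairs has miscoverage at most $\alpha$. Hence $\mathrm{wid}^*(P_u^1)\le2/b$.

Under $P_u^0$, the set $E$ is never empty. For a uniformly chosen $l\in E$, the coordinate $(l,a_l)$ is uniform over all $d$ coordinates and has score $1$. So any box $q$ has coverage at most $\mathrm{wid}(q)$. Validity therefore forces $\mathbb E\,\mathrm{wid}(Q)\ge3/4$ under $P_u^0$.

**Step 3: One round cannot tell them apart.** Let $|f|\le1$, viewed as a function of $a$. Write $f=\sum_If_I$ for its Efron–Stein decomposition under the uniform law. Thus $f_I$ depends only on the blocks in $I$ and has mean zero in each of them.

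Let $F_I(u)$ be the average of $f_I$ over the $2^{|I|}$ ways of selecting one entry from each $u_l$, $l\in I$. Different selections give orthogonal functions of $u$, and so do different sets $I$. Hence the $F_I$ are orthogonal and $\mathbb EF_I^2=2^{-|I|}\mathbb Ef_I^2$. Moreover,
$$\int f\,dP_u^i=\sum_I\Pr\nolimits_i(I\cap E=\emptyset)\,F_I(u).$$

Given $x$, the probability that $I\cap E=\emptyset$ is $\binom{m-x}{|I|}/\binom m{|I|}$, a polynomial in $x$ of degree $|I|$. The terms with $|I|\le k$ therefore agree for $i=0$ and $i=1$. It follows that
$$\mathbb E_u\Big(\int f\,dP_u^1-\int f\,dP_u^0\Big)^2\le2^{-k}.$$

In one round, all randomizers are independent of $u$. By (4), for some $u$ the two transcript laws are within total variation $1/4$. For this $u$, Step 2 gives $\mathbb E\,\mathrm{wid}(Q)\ge1/2$ under $P_u^1$. ∎

#### Part (b)

**Step 1: Construction.** Arrange the coordinates in $J$ levels of size $n$. Draw independent uniform $k$-element subsets $W_1,\dots,W_J$ of $\{1,\dots,n\}$. Let $\xi_i(a)=-1$ for $a\in W_i$ and $\xi_i(a)=1$ otherwise. Define
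$$\pi_1=\frac\alpha2,\qquad c_i=\frac{\pi_i}{n2^k},\qquad\pi_{i+1}=\frac{c_i}4,\qquad h_i=dc_i .$$
Then $\sum_i\pi_i\le\alpha$. Since $J\le n\le2^k<2n$, we also have $h_i<1$ and $c_J\ge2\alpha(8n^2)^{-J}$.

A user has type $i\le J$ with probability $\pi_i$.

- A user of type $1$ has score $h_1$ at one uniform position of level $1$ outside $W_1$.
- A user of type $i\ge2$ draws $(y,a)\in\{0,1\}^n\times\{1,\dots,n\}$ with density $1+\chi_{W_{i-1}}(y)\xi_i(a)$ relative to the uniform law. The scores are $h_{i-1}y$ on level $i-1$ and $h_i$ at position $a$ of level $i$.

All other scores of these users are zero.

Let $q^*$ equal $0$ on $W_i$ and $h_i$ on the rest of level $i$. Among the typed users, it misses mass $\sum_{i\ge2}(\pi_i-2c_i(n-k))$. This is at most $\alpha$ and does not depend on the hidden sets. Give the all-ones score vector just enough mass to make the miscoverage of $q^*$ equal to $\alpha$, and put the remaining mass at $0$. Call the resulting law $P$.

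**Step 2: A good box reveals $W_J$.** For a box $q$, let $E_i$ be the set of positions in level $i$ whose threshold is below $h_i$. We claim that
$$\mathrm{wid}(q)+\mathrm{mis}_P(q)\ge\mathrm{wid}(q^*)+\alpha+\frac{c_J}2\,\mathbb I\{E_J\ne W_J\}.\tag{8}$$
This holds for the full box, because $\mathrm{wid}(q^*)+\alpha\le2\alpha\le1/2$. Every other box misses the all-ones vector. For such a box, put
$$\phi_i(q)=c_i(n-|E_i|)-\Pr(\text{type }i\text{ and covered by }q).$$
Then $\mathrm{wid}(q)+\mathrm{mis}_P(q)-\mathrm{wid}(q^*)-\alpha\ge\sum_i(\phi_i(q)-\phi_i(q^*))$, and $\phi_i$ depends only on $E_{i-1}$ and $E_i$.

Suppose that $i=1$ or $E_{i-1}=W_{i-1}$. Including a position of $W_i$ then costs $c_i$ and covers no mass of type $i$. Including any other position costs $c_i$ and covers mass at least $2c_i$ of type $i$. In particular, $\phi_i(q^*)\le0$ for all $i$.

If $E_i=W_i$ for every $i$, then (8) is immediate. Otherwise let $i$ be the first level with $E_i\ne W_i$. Earlier levels contribute zero to the sum, and level $i$ contributes at least $c_i$. Each later level $j$ contributes at least $-\pi_j$, and $\sum_{j>i}\pi_j\le c_i/2$. The total is at least $c_i/2\ge c_J/2$, which proves (8).

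**Step 3: Each round reveals at most one level.** Let $P^{(i)}$ be $P$ with $(y,a)$ made uniform for every type $j>i$. This law depends only on $W_1,\dots,W_i$. Consider a simulated experiment in which the users of round $i$ have scores drawn from $P^{(i)}$.

In the simulation, condition on $W_1,\dots,W_{i-1}$ and the transcript before round $i$. The sets $W_i,\dots,W_J$ are then still independent and uniform. For $|f|\le1$,
$$\int f\,d(P-P^{(i)})=\sum_{j>i}\pi_j\,\mathbb E_y\big[\chi_{W_{j-1}}(y)\,\mathbb E_a[f_j(y,a)\xi_j(a)]\big].$$
Here $y$ and $a$ are uniform, and $f_j(y,a)$ is $f$ evaluated at the corresponding score vector of type $j$.

Given $W_j$, the inner expectation is a function of $y$ bounded by $1$. The set $W_{j-1}$ is uniform and independent of it, because $j-1\ge i$. By Parseval's identity, each outer expectation has mean square at most $1/\binom nk$. Since $\sum_j\pi_j\le1$, Lemma 2.2 applies with $\zeta=1/\binom nk$.

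Apply (4) with the simulation as the first experiment. The simulated and real transcripts are within average total variation $1/4$. After $J-1$ rounds, the simulated output is independent of $W_J$. In the real experiment we therefore have
$$\Pr(E_J=W_J)\le\binom nk^{-1}+\frac14\le\frac12.$$

Average (8) and use validity together with $\mathrm{wid}^*(P)\le\mathrm{wid}(q^*)$. For some choice of the hidden sets,
$$\mathbb E\,\mathrm{wid}(Q)\ge\mathrm{wid}^*(P)+\frac{c_J}4\ge\mathrm{wid}^*(P)+\frac\alpha2(8n^2)^{-J}.\qquad∎$$
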